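# PATHWISE TAIL PROTECTION WITH A VANISHING RADIUS AND REGRET AGAINST RAW SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-anchored source transfer (QAST) keeps the combined-ratio supremum distance (CRSD) of an aggregate forecast within a fixed radius of a baseline's on every outcome path. It does so by holding each forecast near the baseline, which can cause linear regret against an informative source. We show that pathwise protection does not require this restriction. An explicit deterministic rule issues continuous tails, satisfies the two-sided CRSD bound on every path with a radius that may vanish, and has a pathwise regret bound against the untransferred source tails. At a fixed radius, in a regular iid model, its regret is polylogarithmic whenever the baseline's limiting CRSD is below the radius. Above the radius, every protected rule has linear regret. For arbitrary sequences, we determine the price of deterministic protection: with $N$ exceedances, a budget of $B$ counts and baseline discrepancy $c$, the minimax regret has order $Nc/B$ for $\log N\lesssim c\le B\le N/128$.

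## 1 INTRODUCTION

A forecast can be far from a baseline at every date and still have almost the same tail calibration. A sharp calibrated source and a diffuse calibrated baseline are one such pair. Example 2.1 shows that protecting the baseline date by date then discards much of the source's information. We ask whether pathwise protection is compatible with learning from such a source.

Our starting point is Theorem 3.1 of Anonymous (2026). It shows that every QAST aggregate satisfies $|\widehat C_A(n)-\widehat C_0(n)|\le(1-\kappa)h$ on every path, where $\widehat C$ is the CRSD, $\kappa$ the retained baseline fraction and $h$ the grid spacing. The accompanying regret bounds concern transferred experts, whose excess CDFs lie within $(1-\kappa)h$ of the baseline. Shrinking the radius therefore collapses the comparators onto the baseline.

Our approach is to limit the accumulated difference between the two forecasts' probability integral transform (PIT) counts. While this difference is below a budget, the forecast is unrestricted. The difficulty is to avoid exhausting the budget, since an outcome can always fall at the median of a deterministic continuous forecast. We therefore confine the increase of the forecast CDF to narrow zones around a few reused nodes. Away from these zones we control the PIT. Frequent outcomes inside them must be nearly tied, and on the baseline's probability scale such ties make the baseline itself miscalibrated.

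Our main contribution is a rule that combines pathwise protection (Theorem 3.1) with regret against raw source tails (Theorem 4.1). The table compares the guarantees. Here $D$ is the cumulative forecast exceedance mass, $\rho>0$ and $\alpha\in(1/2,1)$.

| Method | Radius on every path and prefix | Regret against the source in Example 2.1 |
|---|---|---|
| QAST with $(1-\kappa)h=0.05$ | $0.05$ | at least $0.04N$ |
| This paper, fixed radius | $\rho$ | $O(\log^4N)$ almost surely |
| This paper, vanishing radius | $\min\{\rho,D^{\alpha-1}\}$ | $O(N^{1-\alpha}\log^3N)$ almost surely |

We then identify the threshold at which learning under a fixed radius becomes impossible (Theorem 4.2) and prove matching minimax bounds for arbitrary sequences (Theorem 4.3). A variant protects severity calibration relative to the best source in hindsight (Theorem 4.4).

### 1.1 Related work

The combined ratio and its occurrence and severity factors are due to Allen et al. (2025). Wessel et al. (2026) use tail calibration as a training objective. The closest work is Anonymous (2026), from which we take the protection criterion, the event clock and a PIT perturbation lemma.

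V'yugin & Trunov (2019) obtain constant regret for the continuous ranked probability score (CRPS) without a calibration constraint. Deshpande et al. (2023) combine threshold-wise recalibration with CRPS regret, using randomized subroutines. Marx et al. (2025) obtain deterministic calibration and no regret for payoffs that are continuous in the forecast, which requires smoothing the PIT indicators. Unsmoothed PIT calibration on every path is impossible for deterministic continuous forecasts, by the median argument above (compare Oakes, 1985). Our guarantees concern unsmoothed counts and are relative to a reference forecast.

Ding et al. (2025) calibrate ordered quantiles by lazy isotonic projection, and Liu et al. (2026) extend this method to general online learners. Our quantile update is an instance of that scheme, and its analysis uses their projection inequality. Their quantiles may coincide, so their coverage guarantees do not by themselves control the PIT of a continuous CDF.

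Departing from a default only when a budget permits is the idea behind conservative bandits (Wu et al., 2016). Gui et al. (2026) enforce an anytime constraint on one coverage count by truncation and determine its cost for iid data. Our constraint involves all probability levels and is relative to the baseline's realized counts. We also use standard exp-concave aggregation (Cesa-Bianchi & Lugosi, 2006) and the sequence of van der Corput (1935).

## 2 FORECASTS AND CRSD

**Forecasting protocol.** Fix a threshold $v\ge0$. Before $Y_t$ is observed, we receive a baseline $F_{0t}$ with $p_t=1-F_{0t}(v)$ and $K\ge1$ sources. Let $E_{kt}$, $0\le k\le K$, be forecast $k$'s conditional CDF of $Y_t-v$ given $Y_t>v$. A source with no mass above $v$ is assigned $E_{0t}$. An *excess CDF* is a continuous CDF on $[0,\infty)$ that vanishes at zero.

**Assumption 2.1.** *At every date, $p_t>0$ and each $E_{kt}$ is an excess CDF. A further excess CDF $W_t$, the score weight, is declared before the outcome.*

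A *rule* chooses an excess CDF $E_{At}$ before the outcome. It issues the CDF that equals $F_{0t}$ up to $v$ and equals $F_{0t}(v)+p_tE_{At}(x)$ at $v+x$. As in QAST, the exceedance probability is the baseline's.

Let $N_n$ count the exceedances through date $n$, and put $D(n)=\sum_{t\le n}p_t$. A subscript $s$ refers to the date of the $s$-th exceedance, called event $s$. Its excess is $X_s$. Put $Z_{is}=E_{is}(X_s)$ and $U_s=W_s(X_s)$, and define

$$A_i(q;N)=\sum_{s\le N}\mathbf 1\{Z_{is}\le q\},\qquad S_i(N)=\sup_{q\in[0,1]}|A_i(q;N)-qN|,$$

$$\widehat C_i(n)=\sup_{q\in[0,1]}\left|\frac{A_i(q;N_n)}{D(n)}-q\right|\qquad(i=0,A).$$

Thus $\widehat C_i$ is the CRSD and $S_i(N)/N$ is the severity distance. Write $\lg=\log_2$.

**Score.** We use the integrated excess-CDF score of Anonymous (2026, Proposition C.3):

$$\ell_s(E)=\int\big(E(x)-\mathbf 1\{X_s\le x\}\big)^2\,dW_s(x),\qquad R_k(N)=\sum_{s\le N}\{\ell_s(E_{As})-\ell_s(E_{ks})\}.$$

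The score lies in $[0,1]$. If forecasts and outcomes lie in a bounded range and $W_t$ is uniform on it, the score is the CRPS of the excess distribution divided by the length of the range. The choice $W_t=E_{0t}$ scores on the baseline's probability scale.

**Two path statistics.** Our regret bounds involve the baseline discrepancy and the number of near ties:

$$c_N=\max_{s\le N}S_0(s),\qquad a_N=\max_{x\in[0,1]}\#\{s\le N:|U_s-x|\le2^{-s}\},\qquad a_0=0.$$

Lemma B.1 shows that $a_N\le2c_N+\lg N+2$ on every path when $W_t=E_{0t}$. It also shows that $a_N=O(\log N)$ almost surely when the $U_s$ have uniformly bounded conditional densities.

**Example 2.1 (Linear regret under anchoring).** Let $p_t=1$, and let $E_{0t}=W_t$ be uniform on $[0,1]$. The excesses are iid uniform. A covariate tells the source which of 100 equal intervals contains the excess, and the source is uniform on that interval. Both forecasts are calibrated.

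The source's score is at most $1/100$. The baseline's score is $\{X_s^3+(1-X_s)^3\}/3\ge1/12$. By the triangle inequality in $L^2$, any forecast uniformly within $0.05$ of the baseline has score at least $(12^{-1/2}-0.05)^2>0.05$. Every QAST aggregate with radius $0.05$ is such a forecast (Anonymous, 2026, Lemmas A.1–A.2). Its regret therefore exceeds $0.04N$, whatever its weights.

## 3 BUDGETED TRANSFER AND PATHWISE PROTECTION

The rule has three parameters:

- a fallback radius $\delta\ge0$, which may be zero;
- a nondecreasing budget $B(t)\ge0$;
- a nondecreasing resolution $L(t)\in\{2,4,8,\dots\}$.

Both sequences may depend on any pre-outcome information. Their values at event $s$ are $B_s$ and $L_s$. At date $t$, the rule performs the computation below with $s=N_{t-1}+1$. Its state changes only if an exceedance occurs.

### 3.1 Open and closed events

Each event is declared *open* or *closed* before its outcome. Let $\mathcal O_N$ be the set of open events up to $N$, and define

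$$T_N(q)=\sum_{s\in\mathcal O_N}\big(\mathbf 1\{Z_{As}\le q\}-\mathbf 1\{Z_{0s}\le q\}\big),\qquad x_N=\|T_N\|_\infty.$$

Event $s$ is open precisely when

$$B_s\ge\begin{cases}x_{s-1}+1,&\text{if event }s-1\text{ was open},\\ 2(x_{s-1}+1),&\text{otherwise, including }s=1.\end{cases}\tag{1}$$

On an open event the candidates are the raw tails, $E^*_{ks}=E_{ks}$. On a closed event they are the pointwise medians

$$E^*_{ks}=\operatorname{med}\{E_{0s}-\delta,\ E_{ks},\ E_{0s}+\delta\},$$

which are again excess CDFs. For simplex weights $w_s$, put $G_s=\sum_kw_{ks}E^*_{ks}$. On a closed event we issue $G_s$. On an open event we issue the following approximation of it.

### 3.2 The forecast on an open event

Write $L=L_s$. Let $m=m_s$ be the largest power of two satisfying

$$m_s\le\max\{1,\ L_s/(a_{s-1}+1)\}.\tag{2}$$

Partition $[0,1]$ into $m$ equal cells with midpoints $\mu_1<\dots<\mu_m$. The points $i/m$, $0<i<m$, are the *nodes*.

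A *phase* consists of the open events sharing one value of $L$. Each phase keeps counts $n_1,\dots,n_L$, initially zero, and residuals

$$H_j=\sum_{i\le j}n_i-\frac jL\sum_{i\le L}n_i.$$

Let $\xi_0,\xi_1,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be the van der Corput sequence, obtained by reflecting the binary digits of the index about the binary point. Write $W_s^{-1}(r)=\inf\{x:W_s(x)\ge r\}$.

1. **Adjust the quantiles.** For $1\le j<L$, let $g_j=\inf\{r\in(0,1):G_s(W_s^{-1}(r))\ge j/L\}$, with $\inf\emptyset=1$. Let $b$ be the Euclidean projection of the vector $\big(g_j-\sinh(H_j/(4L))\big)_{1\le j<L}$ onto the cone of nondecreasing vectors.

2. **Assign a level to each cell.** Set
$$J_i=1+\#\{j:b_j<\mu_i\},\qquad z_i=\frac{J_i-1+\xi_{n_{J_i}}}{L}.$$
Then $0\le z_1\le\dots\le z_m<1$.

3. **Join the levels.** Put $\gamma=2^{-s}/(2m)$. Let $\varphi$ equal $z_i$ on cell $i$, except within distance $\gamma$ of a node, where it interpolates linearly between the adjacent levels. Let $\underline E_s$ and $\overline E_s$ be the pointwise minimum and maximum of $W_s,E_{0s},\dots,E_{Ks}$. Issue
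$$E_{As}=\operatorname{med}\left\{\Big(1-\frac{1-\underline E_s}{\gamma}\Big)_+,\ \ \varphi\circ W_s,\ \ \min\Big(1,\frac{\overline E_s}{\gamma}\Big)\right\}.\tag{3}$$

4. **Update.** If $U_s$ lies in cell $i$, increase $n_{J_i}$ by one.

All three functions in (3) are continuous and nondecreasing. The first and third are excess CDFs, and the first never exceeds the third. Hence $E_{As}$ is an excess CDF.

### 3.3 A pathwise bound

**Theorem 3.1 (Protection with a prescribed radius).** *Under Assumption 2.1, for all outcomes, all weights and every $n\ge1$,*

$$|\widehat C_A(n)-\widehat C_0(n)|\le\delta+\frac{B(n)}{D(n)}.\tag{4}$$

*If $\delta=0$, then $|A_A(q;N_n)-A_0(q;N_n)|\le B(n)$ at every level $q\in[0,1]$.*

*Proof sketch.* Rule (1) keeps $x_s\le B_s$, and a closed event moves the PIT by at most $\delta$. Appendix A gives the proof. □

With $B\equiv0$, $\delta=(1-\kappa)h$ and QAST's transferred experts as sources, the rule issues QAST's tail and (4) is its CRSD bound. With $\delta=0$ and $B(t)=\min\{\rho D(t),D(t)^\alpha\}$, where $\alpha<1$, the radius never exceeds $\rho$ and vanishes as $D(t)\to\infty$. The next section shows that this tighter constraint still permits learning from raw sources.

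## 4 ONLINE LEARNING AND THE PRICE OF PROTECTION

### 4.1 Regret against raw sources

Choose a positive prior $\pi$ on $\{0,\dots,K\}$ and use the weights

$$w_{ks}\propto\pi_k\exp\Big(-\tfrac12\sum_{r<s}\ell_r(E^*_{kr})\Big).$$

Put $\Lambda_s=\{17L_s+\lg(s+1)\}\lg(2L_s)$.

**Theorem 4.1 (Pathwise regret).** *Under Assumption 2.1, on every path and for all $N$ and $k$,*

$$R_k(N)\le2\ln\frac1{\pi_k}+19\sum_{s\in\mathcal O_N}\frac{a_s}{L_s}+\#\{s\le N:s\text{ is closed and }\|E_{ks}-E_{0s}\|_\infty>\delta\}.\tag{5}$$

*Moreover, event $s$ is open whenever*

$$B_s\ge8(c_s+a_s+\Lambda_s).\tag{6}$$

Appendix B.3 gives the proof. The sources need not be calibrated or close to the baseline. The rule needs neither the horizon nor advance bounds on $c_N$ and $a_N$.

### 4.2 A vanishing radius and a sharp threshold

**Theorem 4.2.** *Let $\delta=0$ and $\rho>0$. In (a) and (b), consider any path with $N_n\to\infty$, $N_n/D(n)\to1$ and $a_N=O(\log N)$.*

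*(a) Let $0<\alpha<1$, $B(t)=\min\{\rho D(t),D(t)^\alpha\}$ and $L_s\asymp s^\alpha/\log^2s$. If $c_N=o(N^\alpha)$, then $R_k(N)\le O(N^{1-\alpha}\log^3N)$ for every $k$.*

*(b) Let $B(t)=\rho D(t)$ and $L_s\asymp s/\log^2s$. Suppose $A_0(\cdot\,;N)/N$ converges uniformly to $\Gamma$, so that $\widehat C_0(n)\to\chi:=\sup_q|\Gamma(q)-q|$. If $\chi<\rho$, then $R_k(N)\le O(\log^4N)$ for every $k$, and $\widehat C_A(n)\to0$.*

*(c) Conversely, let the outcomes be iid without informative covariates. Let the baseline and $W$ be fixed, with correct baseline exceedance probability. Suppose source 1 is the true excess law and has a bounded density with respect to $W$. If $\chi>\rho$, then every rule with $|\widehat C_A(n)-\widehat C_0(n)|\le\rho$ for all $n$ has $\liminf_NR_1(N)/N>0$ almost surely.*

Appendix B.4 gives the proof. The path conditions are used only for learning, and (4) holds when they fail. They hold almost surely in the model of (c), so $\chi=\rho$ is the exact threshold there.

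In Example 2.1, $\chi=0$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $c_N=O(\sqrt{N\log N})$ almost surely. This yields the table in Section 1.

### 4.3 The minimax price on arbitrary sequences

Take $W_t=E_{0t}$. Call a deterministic rule *$B$-protected* if $|\widehat C_A(n)-\widehat C_0(n)|\le B/D(n)$ on all paths and prefixes. Define

$$V(N,B,c)=\inf_{B\text{-protected rules}}\ \ \sup_{\text{forecasts and outcomes with }c_N\le c}\ \ \max_kR_k(N).$$

**Theorem 4.3 (Price of protection).** *If $2\lg(N+2)+2\le c\le B\le N/128$, then*

$$\frac1{12288}\,\frac{Nc}{B}\ \le\ V(N,B,c)\ \le\ 200\,\frac{Nc}B+2\ln(K+1).$$

*The lower bound holds with one source, even if only the one-sided bound $\widehat C_A\le\widehat C_0+B/D$ is required, and only at the final date.*

Appendix C gives the proof. The optimal regret per event has the order of the baseline's discrepancy divided by the budget. The lower bound also applies when $c$ is much smaller than $B$, so the restriction on ties in Theorem 4.2 reflects a real obstacle.

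### 4.4 Protection relative to the best source

By Theorem 4.2(c), a two-sided guarantee prevents a rule from fully correcting a badly calibrated baseline. If every event is left open, (4) is replaced by a one-sided severity guarantee relative to all the forecasts at once.

**Theorem 4.4.** *Under Assumption 2.1, declare every event open. Then on every path, for all $N\ge1$ and all $k$,*

$$S_A(N)\le\min\Big\{a_N,\ \min_{0\le j\le K}S_j(N)+\lg N+1\Big\}+\Lambda_N,\qquad R_k(N)\le2\ln\frac1{\pi_k}+19\sum_{s\le N}\frac{a_s}{L_s}.$$

Appendix B.5 gives the proof. With $L_s\asymp\sqrt s$, the severity distance exceeds that of the best forecast by at most $O(N^{-1/2}\log N)$ on every path. If $a_N=O(\log N)$, the severity distance tends to zero and the regret is $O(\sqrt N\log N)$, even when every input forecast is miscalibrated.

In the iid construction of Anonymous (2026, Theorem 4.2), with $W$ uniform, this gives $\widehat C_A(n)\to0$ almost surely. The limit for their learner QAST-E is strictly positive.

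## 5 DISCUSSION

Pathwise protection need not keep individual forecasts close to the baseline. Its deterministic minimax price is set by the baseline's own discrepancy relative to the budget.

The results have limits. QAST's exact count equalities at finitely many cuts are replaced by a bound at all levels. Regret is measured by the integrated excess-CDF score rather than QAST's cell-conditional score, and occurrence probabilities remain the baseline's. Open forecasts are continuous but close to step functions, so we make no claim about the logarithmic score. The constants are not optimized, and the rule has not been evaluated on data.

## APPENDIX

Appendix A proves protection. Appendix B analyzes the open forecasts and proves Theorems 4.1, 4.2 and 4.4. Appendix C proves the minimax theorem.

## A PATHWISE PROTECTION

*Proof of Theorem 3.1.* An open event changes each $T(q)$ by at most one and occurs only if $x_{s-1}+1\le B_s$. A closed event leaves $T$ unchanged. Since the budget is nondecreasing, $x_{N_n}\le B(n)$.

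Let $Z'_s=Z_{As}$ on open events and $Z'_s=Z_{0s}$ on closed events. Write $A'$ and $C'$ for the corresponding counts and CRSD. Then $A'-A_0=T$, so $|C'-\widehat C_0|\le B(n)/D(n)$. If $\delta=0$, then $Z'_s=Z_{As}$ for all $s$, which proves the second assertion.

In general $|Z'_s-Z_{As}|\le\delta$. This implies $|C'-\widehat C_A|\le\delta$, as in Anonymous (2026, Lemma A.3). To verify it, define the counts for all real $q$ and let $\iota(q)=\operatorname{med}\{0,q,1\}$. Each CRSD is the supremum over $\mathbb R$ of $|A(q)/D(n)-\iota(q)|$. Since $A'(q-\delta)\le A_A(q)\le A'(q+\delta)$ and $\iota$ is 1-Lipschitz, $\widehat C_A\le C'+\delta$. The reverse inequality is symmetric. □

## B ONLINE LEARNING PROOFS

### B.1 Preliminaries

**Lemma B.1 (Near ties).** *If $W_t=E_{0t}$, then $a_N\le2c_N+\lg N+2$. For general weights, if each $U_s$ has conditional density at most $M$ given $U_1,\dots,U_{s-1}$, then almost surely $a_N\le4\lg N+1$ for all large $N$.*

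*Proof.* Fix $x$. Apart from at most $\lg N$ early events, those counted at $x$ have $U_s\in[x-1/N,x+1/N]$. When $U_s=Z_{0s}$, this interval contains at most $2+2c_N$ of the first $N$ values.

For the second claim, two counted events with indices at least $4\lg N$ lie within $2N^{-4}$ of each other. The probability that some pair among the first $N$ events is this close is at most $2M/N^2$. Apply the Borel–Cantelli lemma. □

We use the classical bound

$$\sup_{q\in[0,1]}\big|\#\{0\le i<n:\xi_i\le q\}-nq\big|\le\lg(n+1).\tag{7}$$

Indeed, the binary expansion of $n$ splits the indices into at most $\lg(n+1)$ aligned dyadic blocks. A block of length $2^l$ has one point in each half-open dyadic interval of length $2^{-l}$, so it contributes an error of at most one.

For $f:(0,1)\to[0,1]$, put $\mathcal L(f,u)=\int_0^1(f(r)-\mathbf 1\{u\le r\})^2dr$. Continuity of $W_s$ gives $W_s(W_s^{-1}(r))=r$. It follows that $\mathbf 1\{X_s\le W_s^{-1}(r)\}=\mathbf 1\{U_s\le r\}$ for $r\ne U_s$. Hence

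$$\ell_s(E)=\mathcal L(E\circ W_s^{-1},U_s),\qquad|\mathcal L(f,u)-\mathcal L(f',u')|\le2\|f-f'\|_1+|u-u'|.\tag{8}$$

For a nondecreasing $b\in\mathbb R^{L-1}$, define $\sigma_b(r)=\#\{j:b_j<r\}/L$.

### B.2 The open forecasts

**Lemma B.2 (One phase).** *Throughout a phase of resolution $L$, $|H_j|\le8L\lg(2L)$ for all $j$. If $\mu$ denotes the midpoint of the realized cell at each event, then over the first $n$ events of the phase,*

$$\sum\{\mathcal L(\sigma_b,\mu)-\mathcal L(\sigma_g,\mu)\}\le3n/L.$$

*Proof.* Put $\eta=1/(4L)$, $\theta_j=\sinh(\eta H_j)$ and $\Phi=\sum_{j=1}^{L-1}\cosh(\eta H_j)$. Fix one event and let $o_j=\mathbf 1\{\mu\le b_j\}$. The index of the incremented count is at most $j$ exactly when $o_j=1$. Thus $H_j$ increases by $o_j-j/L$. Taylor's formula and $e^\eta\le2$ give

$$\Phi^{\rm new}-\Phi\le\eta\sum_j\theta_j(o_j-j/L)+\eta^2\Phi.\tag{9}$$

Define $q_j=j/L-\operatorname{sgn}(H_j)/(2L)$. This vector is nondecreasing and has entries in $[0,1]$. Since $|\sinh|\ge\cosh-1$,

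$$\sum_j\theta_j(o_j-j/L)=\langle\theta,o-q\rangle-2\eta\|\theta\|_1\le\langle\theta,o-q\rangle-2\eta(\Phi-L).\tag{10}$$

Write $y=g-\theta$, so that $b$ is the projection of $y$. The vector $o$ is constant on tied coordinates of $b$. Hence $b\pm\varepsilon o$ is nondecreasing for small $\varepsilon$, and $\langle y-b,o\rangle=0$. The vector $b+q$ is nondecreasing, so $\langle y-b,q\rangle\le0$. As $\theta=(g-b)-(y-b)$, we obtain

$$\langle\theta,o-q\rangle\le\langle g-b,o-q\rangle.$$

Let $\phi_\tau(x)=(\mathbf 1\{\mu\le x\}-\tau)(x-\mu)$ be the pinball loss, and let $\bar b_j$ be $b_j$ clipped to $[0,1]$. The number $o_j-q_j$ is a subgradient of $\phi_{q_j}$ at $b_j$, and clipping does not increase this loss. Therefore

$$\langle\theta,o-q\rangle\le-d,\qquad\text{where }\ d:=\sum_j\{\phi_{q_j}(\bar b_j)-\phi_{q_j}(g_j)\}\ge-L.$$

Together with (9) and (10), this yields

$$\Phi^{\rm new}-\Phi\le-\eta d-\eta^2\Phi+\eta/2.\tag{11}$$

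Initially $\Phi=L-1$. Induction using (11) gives $\Phi\le(L+1/2)/\eta\le5L^2$. Hence $|H_j|\le4L\ln(10L^2)\le8L\lg(2L)$. Also, $\Phi$ never falls below its initial value, so summing (11) gives $\sum d\le n/2$.

It remains to compare $d$ with the score. Put $\tau_j=(j-1/2)/L$ and $I(r)=\mathbf 1\{\mu\le r\}$. Telescoping the squares gives

$$(\sigma_b(r)-I(r))^2-I(r)^2=\frac2L\sum_j\mathbf 1\{b_j<r\}(\tau_j-I(r)).$$

Integrate over $(0,1)$ and subtract the same identity for $g$:

$$\mathcal L(\sigma_b,\mu)-\mathcal L(\sigma_g,\mu)=\frac2L\sum_j\{\phi_{\tau_j}(\bar b_j)-\phi_{\tau_j}(g_j)\}=\frac2L\Big\{d+\sum_j(q_j-\tau_j)(\bar b_j-g_j)\Big\}.$$

Since $|q_j-\tau_j|\le1/L$, the right side is at most $2(d+1)/L$. Summing proves the claim. □

Call an open event a *node hit* if $U_s$ is within $2^{-s}$ of one of its nodes. Let $\nu_N$ count the node hits up to $N$. Define also

$$e_N^-=\#\{s\le N:\overline E_s(X_s)<2^{-s}\},\qquad e_N^+=\#\{s\le N:\underline E_s(X_s)>1-2^{-s}\},$$

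and $e_N=\max(e_N^-,e_N^+)$. Because $\underline E_s\le W_s\le\overline E_s$, we have $e_N\le a_N$.

**Lemma B.3 (Counts and score on open events).** *For any pre-outcome choice of the open events and of powers of two $m_s$,*

$$\sup_{q\in[0,1]}\Big|\sum_{s\in\mathcal O_N}(\mathbf 1\{Z_{As}\le q\}-q)\Big|\le\sum_{\text{phases}}\{8L\lg(2L)+\lg(N+1)\}+\nu_N+e_N,\tag{12}$$

$$\sum_{s\in\mathcal O_N}\{\ell_s(E_{As})-\ell_s(G_s)\}\le\sum_{s\in\mathcal O_N}\Big(\frac7{L_s}+\frac3{m_s}\Big),\tag{13}$$

*where the phases are those begun by event $N$. With the choice (2), the right sides are at most $\Lambda_N+e_N$ and $19\sum_{s\in\mathcal O_N}a_s/L_s$, respectively.*

*Proof. Counts.* Let $\widetilde Z_s$ be the level $z_i$ of the realized cell. Within a phase, the values of $\widetilde Z_s$ in $[(j-1)/L,j/L)$ are exactly $(j-1+\xi_i)/L$ for $0\le i<n_j$. Take $q=(j-1+\omega)/L$ with $0\le\omega<1$. By (7), the phase's sum of $\mathbf 1\{\widetilde Z_s\le q\}-q$ differs from

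$$(1-\omega)H_{j-1}+\omega H_j\qquad(H_0=H_L=0)$$

by at most $\lg(N+1)$. At $q=1$ the sum is zero. Lemma B.2 now gives the first term of (12).

Without a node hit, $\varphi(U_s)=\widetilde Z_s$. In that case, by (3), $Z_{As}<\widetilde Z_s$ forces $\overline E_s(X_s)<\gamma$, and $Z_{As}>\widetilde Z_s$ forces $\underline E_s(X_s)>1-\gamma$. Replacing $\widetilde Z_s$ by $Z_{As}$ therefore raises a count by at most $\nu_N+e_N^-$ and lowers it by at most $\nu_N+e_N^+$. This proves (12).

*Score.* Put $f=E_{As}\circ W_s^{-1}$. Each midpoint is farther than $\gamma$ from the nodes and from $0$ and $1$. Hence $f(\mu_i)=z_i$, and $|f(\mu_i)-\sigma_b(\mu_i)|\le1/L$.

A nondecreasing $[0,1]$-valued function is within $1/(2m)$ in $L^1$ of the step function formed from its midpoint values. Thus $\|f-\sigma_b\|_1\le1/L+1/m$. The definition of $g$ gives $\|G_s\circ W_s^{-1}-\sigma_g\|_1\le1/L$. Finally, $|U_s-\mu|\le1/(2m)$. By (8),

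$$\ell_s(E_{As})-\ell_s(G_s)\le\mathcal L(\sigma_b,\mu)-\mathcal L(\sigma_g,\mu)+\frac4L+\frac3m.$$

Lemma B.2 proves (13).

*The choice (2).* For $l\ge1$, consider the $2^{l-1}$ odd multiples of $2^{-l}$ in $(0,1)$. They are nodes only when $m_s\ge2^l$. If this happens, let $s\le N$ be the last such open event. The number of hits at these nodes is then at most

$$2^{l-1}a_s\le m_s(a_{s-1}+1)/2\le L_N/2.$$

Only $l\le\lg L_N$ can occur, so $\nu_N\le\frac12L_N\lg L_N$. There are at most $\lg L_N$ phases, and their resolutions sum to at most $2L_N$. This gives the bound $\Lambda_N+e_N$.

Finally, $a_s\ge\max(1,a_{s-1})$, so $1/m_s\le2(a_{s-1}+1)/L_s\le4a_s/L_s$. Hence $7/L_s+3/m_s\le19a_s/L_s$. □

### B.3 Proof of Theorem 4.1

In $L^2(W_s)$, write $\ell_s(E)=\|E-I\|^2\le1$, where $I$ is the outcome indicator. The second derivative of $e^{-\ell_s/2}$ in a direction $f$ is

$$e^{-\ell_s(E)/2}\{\langle E-I,f\rangle^2-\|f\|^2\}\le0.$$

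Thus $e^{-\ell_s(G_s)/2}\ge\sum_kw_{ks}e^{-\ell_s(E^*_{ks})/2}$. The product of the right sides telescopes, giving

$$\sum_{s\le N}\ell_s(G_s)\le\sum_{s\le N}\ell_s(E^*_{ks})+2\ln(1/\pi_k).$$

The candidate $E^*_{ks}$ differs from $E_{ks}$ only on the events counted in (5), and each of them costs at most one. Adding the score bound of Lemma B.3 proves (5).

To prove (6), suppose that event $s$ is closed, so that $B_s<2(x_{s-1}+1)$. If no earlier event was open, then $B_s<2$ and (6) fails.

Otherwise, let $s_0,\dots,s_1$ be the last maximal run of open events before $s$. Put $\Delta=\|T_{s_1}-T_{s_0-1}\|_\infty$. Applying (1) at $s_0$ and at $s_1+1$ gives

$$2(x_{s_0-1}+1)\le B_{s_0}\le B_{s_1+1}<x_{s_1}+1\le x_{s_0-1}+1+\Delta.\tag{14}$$

Hence $x_{s_0-1}+1<\Delta$ and $x_{s_1}+1<2\Delta$. Since $x_{s-1}=x_{s_1}$, we obtain $B_s<4\Delta$.

Center both indicators in the definition of $T$ at $q$. Over the run, the aggregate's centered sum has absolute value at most $2(\Lambda_s+a_s)$, by Lemma B.3 applied at both ends. The run consists of consecutive events, so the baseline's centered sum has absolute value at most $2c_s$. Therefore $\Delta\le2(c_s+a_s+\Lambda_s)$, and (6) fails. □

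### B.4 Proof of Theorem 4.2

(a) Here $B_s\sim s^\alpha$, while $c_s+a_s+\Lambda_s=o(s^\alpha)$. By (6), only finitely many events are closed. The sum in (5) is $O(N^{1-\alpha}\log^3N)$.

(b) Here $B_s\sim\rho s$ and $a_s+\Lambda_s=o(s)$. Every closed run ends, because $x_s$ stays constant during it while $B_s\to\infty$. If infinitely many events were closed, there would therefore be finite maximal open runs $s_0,\dots,s_1$ with $s_0\to\infty$.

For such a run, Lemma B.3 and the uniform convergence to $\Gamma$ give $\Delta\le\chi(s_1-s_0)+o(s_1)$. By (14), $B_{s_1+1}<B_{s_0}/2+\Delta$. Thus

$$\rho s_1\le\frac\rho2s_0+\chi(s_1-s_0)+o(s_1)\le\max(\rho/2,\chi)\,s_1+o(s_1),$$

which contradicts $\chi<\rho$.

So only finitely many events are closed, and (5) gives $R_k(N)\le O(\log^4N)$. Lemma B.3 also gives $S_A(N)=o(N)$. The CRSD limit follows from

$$\widehat C_A(n)\le\left|\frac{N_n}{D(n)}-1\right|+\frac{S_A(N_n)}{D(n)}.\tag{15}$$

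(c) Let $G$ be the true excess CDF, with $dG/dW\le M$. Put $d_s=\int(E_{As}-G)^2dW$. Conditionally on the earlier events and on $E_{As}$, the excess $X_s$ has law $G$. The conditional mean of $\ell_s(E_{As})-\ell_s(G)$ is therefore $d_s$, and that of $(Z_{As}-G(X_s))^2$ is at most $Md_s$. The strong law for bounded martingale differences gives, almost surely,

$$\sum_{s\le N}(Z_{As}-G(X_s))^2\le MR_1(N)+o(N).$$

Suppose $\liminf R_1(N)/N\le0$. Then the left side is $o(N)$ along a subsequence. The $G(X_s)$ are iid uniform, so the empirical law of the $Z_{As}$ converges weakly to the uniform law along that subsequence. The limit CDF is continuous, so $S_A(N)/N\to0$ along it.

By (15), $\widehat C_A\to0$ at the corresponding dates. The Glivenko–Cantelli theorem gives $\widehat C_0\to\chi>\rho$, contradicting protection. □

### B.5 Proof of Theorem 4.4

The proof of (5) does not use (1), so it gives the regret bound with no closed events. Lemma B.3 gives $S_A(N)\le\Lambda_N+e_N$, and $e_N\le a_N$.

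Fix $j$. All but at most $\lg N$ of the events counted by $e_N^-$ have $Z_{js}<1/N$. Therefore

$$S_j(N)\ge A_j(1/N;N)-1\ge e_N^--\lg N-1.$$

Similarly, all but at most $\lg N$ of the events counted by $e_N^+$ have $Z_{js}>1-1/N$, so

$$S_j(N)\ge(N-1)-A_j(1-1/N;N)\ge e_N^+-\lg N-1.$$

Thus $e_N\le S_j(N)+\lg N+1$ for every $j$. □

## C THE MINIMAX PRICE: PROOF OF THEOREM 4.3

### C.1 Upper bound

If $B<20c$, issue the baseline. Its regret is at most $N\le20Nc/B$.

Otherwise, run the rule with $\delta=0$, constant budget $B$ and uniform prior. In place of (2), set $L_s=m_s=m$, the largest power of two not exceeding $B/(10c)$. Then $m\ge2$. The proof of Theorem 3.1 does not use (2), so this rule is $B$-protected on all paths.

Suppose $c_N\le c$. Lemma B.1 gives $a_N\le3c$, so $\nu_N+e_N\le ma_N\le3mc$. Both $\lg(2m)$ and $\lg(N+1)$ are at most $c/2$. There is a single phase, so the right side of (12) is at most

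$$4mc+c/2+3mc\le8mc$$

at every prefix.

The first event is open. If all events before $s\le N$ are open, then $x_{s-1}+1\le8mc+c+1\le B$, so $s$ is open too. Hence all $N$ events are open. By (13) and the exponential-weights bound of Appendix B.3,

$$R_k(N)\le2\ln(K+1)+\frac{10N}m\le2\ln(K+1)+\frac{200Nc}B.$$

### C.2 Lower bound

**The path.** Let $v=0$ and $p_t=1$, and let $E_{0t}=W_t$ be uniform on $[0,1]$. Every date will be an event, so $D(N)=N$ and $\widehat C_i(N)=S_i(N)/N$.

The hypotheses imply $c\ge6$. Put $Q=\lfloor c/6\rfloor\ge c/12$. Let $M$ be the power of two in $[384B/c,\,768B/c)$, so that $384\le M\le N$. Divide $[0,1)$ into the $M$ intervals $[i/M,(i+1)/M)$.

Assign event $s$ to the interval containing $\xi_s\in(0,1)$. This interval corresponds bijectively to $s\bmod M$, so each interval receives at most $2N/M$ events. The source at event $s$ is uniform on the part of $[0,1]$ within $1/(64M)$ of $\xi_s$.

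After the rule has chosen $E_{As}$, select $\beta_s>0$ with $E_{As}(\beta_s)=1/2$. Call the event *displaced* if $|\beta_s-\xi_s|\le1/M$ and fewer than $Q$ earlier events assigned to its interval were displaced. Set $X_s=\beta_s$ for a displaced event and $X_s=\xi_s$ otherwise. Since the rule is deterministic, this defines one fixed path.

**The baseline has discrepancy at most $c$.** By (7), every prefix of $\xi_1,\dots,\xi_N$ has discrepancy at most $\lg(N+2)+1\le c/2$. A displacement changes the baseline's indicator at $q$ only if $|\xi_s-q|\le1/M$. These events are assigned to at most three intervals. Hence $c_N\le c/2+3Q\le c$.

**Protection limits the displacements.** Let $P$ be the number of displaced events. Each has $Z_{As}=1/2$, so $A_A(\cdot\,;N)$ has a jump of size at least $P$. One-sided protection at date $N$ gives

$$P/2\le S_A(N)\le S_0(N)+B\le2B.$$

Thus $P\le4B\le N/32$. At most $P/Q\le48B/c\le M/8$ intervals ever reach $Q$ displacements, and they receive at most $N/4$ events in total.

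**The remaining events are costly.** Discard those events, all displaced events, and the at most $N/192$ events assigned to the last interval. At least $N/2$ events remain. Each satisfies

$$X_s=\xi_s<1-1/M,\qquad|\beta_s-\xi_s|>1/M.$$

Between $\xi_s$ and $\beta_s$, the forecast differs from the outcome indicator by at least $1/2$. This segment meets $[0,1]$ in a set of length at least $1/M$. Each remaining event therefore costs at least $1/(4M)$, and the rule's total score is at least $N/(8M)$.

The source's integrand vanishes outside the convex hull of its support and the outcome. Its score is thus at most $1/(32M)+|X_s-\xi_s|$. Its total score is at most $N/(32M)+P/M\le N/(16M)$. Consequently,

$$R_1(N)\ge\frac N{16M}>\frac{Nc}{12288\,B}.\qquad\square$$
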